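\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{\sc Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Modes}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}

\title{Kernel clustering: exact range and limit shape of Breiman's bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel K-means with a small bandwidth tends to split off tight clusters. Marin, Tang, Ben Ayed and Boykov named this effect \emph{Breiman's bias} and explained it by proving that a continuous two-cluster Gini criterion isolates the density mode. However, that criterion is tied to kernel K-means by approximations that break down when a cluster shrinks. We prove the bias for kernel K-means itself, on $n$ random points in $\R^N$ and for any number of clusters $K$. For Gaussian kernels of bandwidth $\sigma\to0$, we show that $K-1$ optimal clusters collapse onto the global modes \emph{if and only if} $\sigma\ge n^{-1/N-o(1)}$. This range includes bandwidths at which the Gini approximation is wrong by an unbounded factor. We also describe the isolated clusters at a unique nondegenerate mode, for a range of bandwidths containing the usual ones. For $N\ge2$ they live at scale $\sigma^{1/3}$, contain on the order of $n\sigma^{N/3}$ points, and converge after rescaling to solutions of an explicit isoperimetric problem. For $N=1$ their size is an explicit multiple of $n\sigma^{1/2}$.
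\end{abstract}

\section{Introduction}

Kernel K-means, also known as \emph{average association}, is a basic criterion for clustering with non-linear boundaries. Shi and Malik \cite{SM} observed that it prefers small tight clusters when the bandwidth is small. Marin, Tang, Ben Ayed and Boykov \cite{MTBB} traced this preference to the density mode, using a continuous Gini criterion as a proxy. Section~\ref{sec:kkm} fixes the setting, and Sections~\ref{sec:gini} and \ref{sec:related} review their theorem and other related work.

The proxy depends on neither the sample size nor the bandwidth. It therefore cannot tell for which bandwidths the bias occurs, or how large the isolated clusters are. This paper answers both questions for the exact finite-sample objective. Section~\ref{sec:bias} proves mode isolation for every $K$, a general class of kernels, and all vanishing bandwidths $\sigma\ge n^{-1/N-o(1)}$. Section~\ref{sec:loss} shows that this range is exact for Gaussian kernels. Section~\ref{sec:shape} finds the size and the limit shape of the isolated clusters, together with the first correction to the optimal value. Section~\ref{sec:disc} compares the results with the Gini prediction.

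\subsection{Kernel K-means on random samples}\label{sec:kkm}

Let $\Omega=\{1,\dots,n\}$, and let the features $f_p\in\R^N$, $p\in\Omega$, be independent with a continuous density $\rho$. We assume the mild tail condition
\begin{equation}\label{eq:tail}
\sum_{z\in\mathbb Z^N}\ \sup_{z+[0,1]^N}\rho<\infty ,
\end{equation}
which holds if, for example, $\rho(x)=O(|x|^{-N-1})$. It makes $\rho$ uniformly continuous and vanishing at infinity. We write
\[
M=\max\rho,\qquad \Modes=\{x:\rho(x)=M\},\qquad \E\rho=\int\rho^2<M .
\]
The affinities are $A_{pq}=\psi(|f_p-f_q|/\sigma)$ for $p\ne q$, and $A_{pp}=0$. For $S,T\subset\Omega$ put
\[
A(S,T)=\sum_{p\in S,\,q\in T}A_{pq},\qquad a(S)=\frac{A(S,S)}{|S|},\qquad w(S)=\frac{|S|}n .
\]
A partition of $\Omega$ into $K\ge2$ nonempty clusters is \emph{optimal} if it maximizes
\begin{equation}\label{eq:J}
\textbf{(kernel K-means criterion)}\qquad\qquad J=\sum_{k=1}^K a(S_k).\qquad\qquad
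\end{equation}
Restoring the diagonal affinities only adds a constant to $J$.

We call $\psi$ \emph{admissible} if it is Lipschitz, $\psi(0)=1$, $0\le\psi(t)\le Ce^{-t}$, and for each $\theta\in(0,1)$ there is $c_\theta>0$ with
\begin{equation}\label{eq:contract}
\psi(\theta t)\ge\bigl(1+c_\theta\min(t,1)^2\bigr)\psi(t)\qquad\text{for all }t\ge0 .
\end{equation}
Such a $\psi$ is nonincreasing. The Gaussian kernel $e^{-t^2/2}$, the Laplace kernel $e^{-t}$ and the Epanechnikov kernel $(1-t^2)_+$ are admissible.

Throughout, $N,K,\rho,\psi$ are fixed, $n\to\infty$, and $\sigma=\sigma_n\to0$. The expected number of points within a bandwidth, and the natural scale of $J$, are measured by
\[
\lambda=n\sigma^N,\qquad Z=\lambda\int_{\R^N}\psi(|x|)\df x .
\]
The letters $c,C$ denote positive constants independent of $n$, and ``w.h.p.'' means with probability tending to one. Cubes are axis-parallel. We say that $S\subset\Omega$ lies in a region if all its features do.

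\subsection{Gini criterion and its known bias}\label{sec:gini}

Breiman \cite{Br} showed that the best binary Gini split of a histogram separates its most frequent value. The continuous Gini criterion of \cite{MTBB}, see also \cite{TBMB}, amounts to maximizing
\begin{equation}\label{eq:gini}
\textbf{(continuous Gini criterion)}\qquad\qquad \sum_{k}\frac{\int_{R_k}\rho^2}{\int_{R_k}\rho}\qquad\qquad
\end{equation}
over partitions of $\R^N$ into regions $R_k$. Theorem~2 and Lemma~2 of \cite{MTBB} state that for $K=2$ the supremum is $\E\rho+M$, and that it is approached by superlevel sets of $\rho$ shrinking to the mode. An extension to $K>2$ is sketched there.

The passage from \eqref{eq:J} to \eqref{eq:gini} replaces sums by integrals and assumes accurate density estimation inside each cluster. As noted in \cite{MTBB}, both steps fail for shrinking clusters. Thus the theorem does not by itself describe the optimal partitions of \eqref{eq:J}.

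\subsection{Other criteria and their known limits}\label{sec:related}

Vankadara et al.\ \cite{VBLG} show that kernel K-means can fail to recover well-separated mixture components. Their bandwidth stays bounded away from zero. For vanishing bandwidths, continuum limits are known for Cheeger and ratio cuts \cite{GS,GSBLB,MP}, whose optimal clusters stay macroscopic. Section~\ref{sec:shape} follows the variational approach of these papers and uses a coarse-graining like that of \cite{MP}. In our problem the clusters vanish, and their shape is decided by a lower-order term that can be much smaller than the noise in the node degrees.

For sparse random geometric graphs, extremes such as the clique number and scan statistics are studied in \cite{Pen,MM}. The closest analogue of our threshold is due to Otsuka \cite{Ot}. In his results, vertices of maximum degree are spread over the support when that degree is bounded, and gather at a smooth unique mode when it diverges more slowly than $\log n$. These results use the explicit law of a degree. The best value of $a(S)$ has no such formula, and we use a comparison argument instead. We know of no earlier mode isolation theorem for the objective \eqref{eq:J}.

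\section{Breiman's bias (finite samples)}\label{sec:bias}

We say that \emph{mode isolation} holds if, for every $r>0$, w.h.p.\ every optimal partition has $K-1$ clusters that have at most $rn$ points each and lie entirely within distance $r$ of $\Modes$.

\begin{theor}[Exact range of Breiman's bias]\label{th:range}
Let $\sigma\to0$.
\begin{itemize}
\item[(a)] If $\psi$ is admissible and $\liminf\log\lambda/\log n\ge0$, then mode isolation holds.
\item[(b)] Let $\psi$ be Gaussian, and let $\lambda\le n^{-b}$ along a subsequence, for some $b>0$. There is a constant $m$ such that the following holds along that subsequence, for every closed ball $B$ on which $\rho>0$. With probability bounded away from zero, every optimal partition has a cluster of at most $m$ points that meets $B$.
\end{itemize}
Hence, for the Gaussian kernel, mode isolation holds if and only if $\sigma\ge n^{-1/N-o(1)}$.
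\end{theor}

\begin{proof}
For (a) we may pass to subsequences and assume $\log\lambda/\log n\to\alpha\in[0,1]$. The claim is then Lemma~\ref{lem:isolation} below. Part (b) is proved in Section~\ref{sec:loss}. For the last statement, take a ball $B$ on which $0<\rho<M$.
\end{proof}

The theorem needs no smoothness of $\rho$ and allows any set of modes. If the global mode is unique, then all $K-1$ small clusters go to it, whatever other local modes $\rho$ has.

\subsection{Node degrees and local subsets}

Put $\Delta=C_0(\lambda+\log n)$ for a large constant $C_0\ge1$. Bernstein's inequality, conditionally on $f_p$, and a union bound over $p$ show that w.h.p.
\begin{equation}\label{eq:Delta}
\max_p\sum_qA_{pq}\Bigl(1+\frac{|f_p-f_q|}\sigma\Bigr)\le\Delta,\qquad
\text{every cube of side $\sigma$ holds at most $\Delta$ points.}
\end{equation}
For the second claim, count the points within $\sqrt N\sigma$ of each $f_p$. If $\lambda/\log n\to\infty$, then also
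\begin{equation}\label{eq:kde}
\max_p\Bigl|\frac{A(\{p\},\Omega)}Z-\rho(f_p)\Bigr|\to0,\qquad
\frac{A(\Omega_Q,\Omega\setminus\Omega_Q)}{nZ}\to0
\end{equation}
in probability, where $Q$ is any fixed cube and $\Omega_Q=\{p:f_p\in Q\}$. The first limit follows from Bernstein's inequality and uniform continuity. The second quantity has expectation $O(\sigma)$.

The shifted grid technique \cite{HM} reduces any cluster to pieces of small diameter.

\begin{lem}\label{lem:cut}
Assume \eqref{eq:Delta} and let $L>0$. Every nonempty $S\subset\Omega$ has a partition into sets $T_i$, each lying in a cube of side $L\sigma$, such that
\[
\sum_i\frac{|T_i|}{|S|}\,a(T_i)\ge a(S)-\sqrt N\,\frac\Delta L .
\]
\end{lem}

\begin{proof}
A uniformly shifted grid of side $L\sigma$ separates $f_p$ from $f_q$ with probability at most $\sqrt N|f_p-f_q|/(L\sigma)$. So the expected loss in $A(S,S)$ is at most $\sqrt N|S|\Delta/L$.
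\end{proof}

\subsection{Denser regions contain better clusters}

For a region $F$, let $D(F)$ be the maximum of $a(S)$ over nonempty sets $S$ lying in $F$, or $0$ if there are none. We need to show that $D$ is larger where $\rho$ is larger. The tool for sparse samples is an inequality from reliability theory \cite{BS,Ross}, whose short proof we include.

\begin{lem}\label{lem:power}
Let $0<\gamma\le1$. Let $\xi,\xi'$ be random vectors with independent coordinates in $\{0,\dots,m\}$ such that $\Prob(\xi_i'\ge j)\ge\Prob(\xi_i\ge j)^\gamma$ for all $i,j$. Then $\E[\phi(\xi')^\gamma]\ge(\E\phi(\xi))^\gamma$ for every coordinatewise nondecreasing $\phi\ge0$.
\end{lem}

\begin{proof}
For one coordinate write $\phi(x)^\gamma=\sum_jc_j\mathbf 1\{x\ge j\}$ with $c_j\ge0$. Minkowski's inequality in $L^{1/\gamma}$ gives $(\E\phi(\xi))^\gamma\le\sum_jc_j\Prob(\xi\ge j)^\gamma\le\E[\phi(\xi')^\gamma]$. Apply this to one coordinate at a time.
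\end{proof}

\begin{lem}[Gap]\label{lem:gap}
Let $\log\lambda/\log n\to\alpha\ge0$. Let $F$ be a Borel set and $Q$ a cube with $\sup_F\rho<\inf_Q\rho$. Then w.h.p.\ $D(Q)\ge D(F)+\eta$. Here $\eta=c\lambda$ if $\alpha>0$, and $\eta=n^{-\beta_0}$ with any fixed $\beta_0>0$ if $\alpha=0$.
\end{lem}

\begin{proof}
If $\alpha>0$, then \eqref{eq:kde} gives $D(F)\le Z(\sup_F\rho+o(1))$ and $D(Q)\ge a(\Omega_Q)\ge Z(\inf_Q\rho-o(1))$.

Now let $\alpha=0$, so that $\Delta=n^{o(1)}$. Choose constants $\rho_-,\rho_+$ and $\theta\in(0,1)$ with
\[
\sup_F\rho<\rho_-<\rho_+<\theta^{-N}\rho_+<\inf_Q\rho .
\]
The step from $\rho_-$ to $\rho_+$ will let $Q$ match the best value in $F$, and a contraction by $\theta$ will create the gap.

Measure lengths in units of $\sigma$. For any fixed $\kappa\in(0,1)$, the sample w.h.p.\ lies between Poisson samples of mean sizes $(1\pm\kappa)n$. So we may assume two inclusions. The points in $F$ belong to a Poisson process of intensity at most $\lambda\min\{\rho_-,2\rho(\sigma x)\}$. The points in $Q$ include $\theta Y$, where $Y$ is a Poisson process of intensity $\lambda\rho_+$ on the cube $Q/(\theta\sigma)$.

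\emph{Step 1: discretization.} Fix $\tau\in(0,1)$ and $0<\beta<\frac13\min(\beta_0,1/N)$. Put
\[
\zeta=1/\lceil n^\beta\rceil,\qquad L=\zeta^{-3},\qquad H=(L\sigma)^{-N}=n^{1-3N\beta+o(1)} .
\]
Fix an integer $m>1/(N\beta)$. W.h.p.\ no ball of radius $\zeta$ holds more than $m$ sample points, because the expected number of such $(m+1)$-tuples is at most $n(C\lambda\zeta^N)^m\to0$.

A \emph{cell} is a cube of side $2L$ with corners in $L\mathbb Z^N$. Divide each cell into \emph{pixels} of side $\zeta^3$. Given a configuration in a cell, keep at most $m$ points per pixel and move them to the pixel centers. Let $\widehat D$ be the maximum of $a$ over subsets of the result, or $0$ for an empty cell. This is a nondecreasing function of the pixel counts truncated at $m$.

If the configuration is part of the sample, or part of its dilation by $1/\theta$, then no point is discarded. Moreover, rounding changes each $a(S)$ by at most $\zeta^3n^{o(1)}$. Indeed, $\psi$ is Lipschitz, each point has $n^{o(1)}$ others within distance $\log^2n$ by \eqref{eq:Delta}, and more distant points contribute at most $Cne^{-\log^2n}$. The loss in Lemma~\ref{lem:cut} is also $\zeta^3n^{o(1)}$, and every cube of side $L$ lies in a cell.

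Let $\Prob_s$ be the law of a Poisson process of intensity $\lambda s$ in one cell. Among the finitely many values of $\widehat D$, let $x_n$ be the largest one with $\Prob_{\rho_-}(\widehat D\ge x_n)\ge\tau/H$.

\emph{Step 2: upper bound in $F$.} Put $\pi_s=\Prob_s(\widehat D>x_n)$, so that $\pi_{\rho_-}<\tau/H$. For $0<s\le\rho_-$, superposing $j=\lfloor\rho_-/s\rfloor$ independent processes gives $(1-\pi_s)^j\ge1-\pi_{\rho_-}$. Hence $j\pi_s\le2\pi_{\rho_-}$ and $\pi_s\le4s\tau/(\rho_-H)$.

For each cell, take $s$ to be the supremum of $\min\{\rho_-,2\rho(\sigma x)\}$ on it. By \eqref{eq:tail} these numbers sum to at most $CH$. A union bound and Step~1 show that
\begin{equation}\label{eq:upperF}
D(F)\le x_n+\zeta^3n^{o(1)}
\end{equation}
with probability at least $1-C\tau-o(1)$. The constant $C$ does not depend on $\beta$ or $\tau$.

\emph{Step 3: lower bound in $Q$.} Under $\Prob_{\rho_-}$ a pixel count $\xi$ has mean $\mu=\lambda\rho_-\zeta^{3N}=n^{-3N\beta+o(1)}$. Let $\chi=\rho_+/\rho_->1$ and define $\gamma$ by $1-\gamma=\log\chi/(2\log(1/\mu))$. For $1\le j\le m$,
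\[
\frac{\Prob_{\rho_+}(\xi\ge j)}{\Prob_{\rho_-}(\xi\ge j)}\to\chi^j,\qquad
\Prob_{\rho_-}(\xi\ge j)^{1-\gamma}\to\chi^{-j/2}.
\]
So Lemma~\ref{lem:power} applies to the truncated counts for large $n$. It gives
\[
\Prob_{\rho_+}(\widehat D\ge x_n)\ge\Bigl(\frac\tau H\Bigr)^\gamma\ge\frac\tau H\,H^{1-\gamma},\qquad
H^{1-\gamma}\to G_\beta:=\chi^{(1-3N\beta)/(6N\beta)} .
\]
The domain of $Y$ contains at least $cH$ disjoint cells, with $c$ independent of $\beta,\tau$. Let $D_Y$ be the maximum of $a$ over subsets of $Y$. With probability at least $1-e^{-c\tau G_\beta}-o(1)$ we obtain $D_Y\ge x_n-\zeta^3n^{o(1)}$.

Also $D_Y\ge m+1$ w.h.p. To see this, fix $\ell>0$ with $\psi(\sqrt N\ell)\ge1/2$. There are $n^{1+o(1)}$ disjoint cubes of side $\ell$, and each independently holds at least $2m+3$ points of $Y$ with probability $n^{-o(1)}$.

Now contract the best subset of $Y$ by $\theta$. Pairs closer than $\zeta$ contribute at most $m$ to its value. Applying \eqref{eq:contract} to the remaining pairs gives
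\[
D(Q)\ge D_Y+c_\theta\zeta^2(D_Y-m)\ge x_n+c_\theta\zeta^2-\zeta^3n^{o(1)} .
\]
Together with \eqref{eq:upperF}, this shows that
\[
\liminf_{n}\Prob\bigl(D(Q)\ge D(F)+n^{-\beta_0}\bigr)\ge1-C\tau-e^{-c\tau G_\beta}.
\]
Let $\beta\to0$, so that $G_\beta\to\infty$, and then let $\tau\to0$.
\end{proof}

\subsection{From the gap to mode isolation}

\begin{lem}\label{lem:isolation}
If $\psi$ is admissible and $\log\lambda/\log n\to\alpha\ge0$, then mode isolation holds.
\end{lem}

\begin{proof}
Write $s_p=\dist(f_p,\Modes)$. Fix $r>0$ so small that $\Prob(s_p>2r)>0$, and let $F=\{x:\dist(x,\Modes)\ge r\}$. Choose disjoint closed cubes $Q_1,\dots,Q_{K-1}$ with $\inf_{Q_j}\rho>\sup_F\rho$. W.h.p.\ \eqref{eq:Delta} holds, at least $cn$ points have $s_p>2r$, and $D(Q_j)\ge D(F)+\eta$ for all $j$. Here $\eta\le\Delta$ comes from Lemma~\ref{lem:gap} with $\beta_0=1/(3N+3)$. The rest of the proof is deterministic.

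Put $L=(n/\Delta)^{1/(N+1)}$ and $\delta=\Delta/L$. Then $L\to\infty$ and $L\sigma\to0$. Moreover,
\begin{equation}\label{eq:scales}
\Delta\delta=o(\eta^2),\qquad ne^{-c\eta/(\Delta\sigma)}=o(\eta)\quad\text{for every }c>0 .
\end{equation}
For $\alpha>0$ this holds because $\eta\asymp\Delta\asymp n\sigma^N$. For $\alpha=0$ it follows by comparing powers of $n$. In particular, $\delta=o(\eta)$.

\emph{Step 1: exchange.} Call a nonempty set \emph{local} if it lies in a cube of side $L\sigma$. Such a set has at most $CL^N\Delta=Cn/L$ points. Take an optimal partition, with $a_k=a(S_k)$ and $w_k=w(S_k)$, ordered so that $a_1\ge\dots\ge a_K$.

Let $T_1,\dots,T_{K-1}$ be any disjoint local sets. The complement of their union has value at least $a(\Omega)-C\delta$, and $a(\Omega)\ge\sum_kw_ka_k$. So optimality gives
\begin{equation}\label{eq:exchange}
\sum_{k<K}\bigl(a_k-a(T_k)\bigr)\ \ge\ \sum_kw_k(a_k-a_K)-C\delta\ \ge\ -C\delta .
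\end{equation}
Let $a_k^*$ be the best value of a local subset of $S_k$. By Lemma~\ref{lem:cut}, $a_k^*\ge a_k-\sqrt N\delta$. Using these best subsets as $T_1,\dots,T_{K-1}$, we get
\begin{equation}\label{eq:ex1}
\sum_kw_k(a_k-a_K)\le C\delta,\qquad a_k^*\le a_k+C\delta\quad(k<K).
\end{equation}
We may replace $T_{K-1}$ by the best local subset of $S_K$. We may also replace it by the best local set in a cube $Q_j$ that misses $T_1,\dots,T_{K-2}$. Such a cube exists, since a local set meets at most one $Q_j$. These two choices in \eqref{eq:exchange} give
\begin{equation}\label{eq:ex2}
a_K^*\le a_{K-1}+C\delta,\qquad D(F)+\eta\le a_{K-1}+C\delta .
\end{equation}

\emph{Step 2: the first $K-1$ clusters are small.} Let $\varphi_k$ be the fraction of $S_k$ with $s_p>2r$. A local set containing such a point lies in $F$. So for any $y\ge\max\{a_k^*,D(F)\}$, Lemma~\ref{lem:cut} gives
\[
a_k-\sqrt N\delta\le y-\varphi_k\,(y-D(F)).
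\]
For $k<K$ take $y=a_k+C\delta$. By \eqref{eq:ex1} and \eqref{eq:ex2} this yields $\varphi_k\le C\delta/\eta=o(1)$. It follows that $\varphi_K\ge c$. For $k=K$ take $y=a_{K-1}+C\delta$, which yields $a_{K-1}-a_K\ge c\eta$. Now \eqref{eq:ex1} gives
\begin{equation}\label{eq:small}
w_k\le C\delta/\eta=o(\eta/\Delta)\qquad(k<K).
\end{equation}

\emph{Step 3: they have no remote points.} Fix $S=S_k$ with $k<K$. For $t\ge2r$ let $O_t=\{p\in S:s_p>t\}$ and $I_t=S\setminus O_t$. The set $I_t$ is nonempty because $\varphi_k<1$. Since $A(O_t,O_t)\le|O_t|D(F)$, \eqref{eq:ex2} gives
\[
a(I_t)-a(S)=\frac{|O_t|a(S)-A(O_t,O_t)-2A(O_t,I_t)}{|I_t|}\ge\frac{\eta|O_t|/2-2A(O_t,I_t)}{|I_t|}.
\]
Adding $O_t$ to $S_K$ lowers $a(S_K)$ by at most $\Delta|O_t|/|S_K|$. Optimality and \eqref{eq:small} therefore imply
\begin{equation}\label{eq:leak}
A(O_t,I_t)\ge\eta|O_t|/8\qquad\text{for all }t\ge2r .
\end{equation}

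We now use exponential weights in the manner of Agmon \cite{Ag}. Put $\kappa=\eta/(16\Delta\sigma)$ and $g_p=e^{\kappa(s_p-2r)_+}$. Integrate \eqref{eq:leak} against $\kappa e^{\kappa(t-2r)}\df t$ over $t\ge2r$. Since $(g_p-g_q)_+\le\kappa|f_p-f_q|g_p$, \eqref{eq:Delta} gives
\[
\frac\eta8\sum_{p\in S}(g_p-1)\le\sum_{p,q\in S}A_{pq}(g_p-g_q)_+\le\kappa\sigma\Delta\sum_{p\in S}g_p=\frac\eta{16}\sum_{p\in S}g_p .
\]
Thus $\sum_{p\in S}g_p\le2n$ and $|O_{3r}|\le2ne^{-\kappa r}$. By \eqref{eq:scales}, every $p\in O_{4r}$ has
\[
A(\{p\},S)\le|O_{3r}|+n\psi(r/\sigma)=o(\eta).
\]
This contradicts \eqref{eq:leak} at $t=4r$ unless $O_{4r}$ is empty. As $r$ is arbitrarily small, the lemma follows.
\end{proof}

\section{Loss of Breiman's bias for extreme bandwidths}\label{sec:loss}

This section proves Theorem~\ref{th:range}(b). Below the threshold the best cluster has a bounded number of points. It can therefore be moved elsewhere at a bounded cost in probability.

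We may assume $b\le1$. Define $R$ by $R^N=n^{-1-b/2}$, and put $t=e^{-R^2/2\sigma^2}$. Since $R/\sigma\ge n^{b/(2N)}$, the number $t$ decays faster than any power of $n$. \emph{Join} two points if their distance is at most $R$, so that unjoined pairs have affinity at most $t$. Fix an integer $m>2/b$. Let $\mathcal G$ be the event that
\begin{itemize}
\item every connected component has at most $m$ points,
\item at most $n^{1-b/4}$ pairs are joined, and
\item the least distance between two points is in $[n^{-3},R/2]$.
\end{itemize}
The expected numbers of connected $(m+1)$-tuples, of joined pairs, and of pairs within $n^{-3}$ are $O(n^{1-mb/2})$, $O(n^{1-b/2})$ and $O(1/n)$. A pair within $R/2$ exists w.h.p.\ by the birthday estimate, as $n^2R^N\to\infty$. Hence $\Prob(\mathcal G)\to1$.

\begin{lem}\label{lem:connected}
On $\mathcal G$, for large $n$, a cluster $S$ of highest value in an optimal partition is connected, and $2\le|S|\le m$.
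\end{lem}

\begin{proof}
Let $\omega\ge t^{1/4}$ be the largest affinity. The closest pair could be used as a cluster, so $a(S)\ge\omega/K$. In particular $|S|\ge2$. A cluster $S'$ with the most points has
\[
a(S')\le K(2n^{1-b/4}\omega+n^2t)/n=o(\omega),
\]
so $S'\ne S$. Suppose that $S$ splits into nonempty parts $I,O$ with no joined pair between them, where $a(I)\ge a(O)$. Then $a(S)\le(|I|a(I)+|O|a(O))/|S|+nt\le a(I)+nt$. Since $|S|\le|S'|$, moving $O$ to $S'$ raises $J$ by at least
\[
|O|\Bigl(\frac{a(I)-a(O)}{|S|}+\frac{a(O)-a(S')}{|S'|+|O|}\Bigr)-nt\ \ge\ \frac{a(I)-a(S')}n-nt\ >\ 0 .
\]
This contradicts optimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:range}(b)]
Given a configuration, call $S\subset\Omega$ \emph{marked} if it is a connected component, it lies in $B$, and every optimal partition has a cluster of at most $m$ points meeting $S$. Components are disjoint, so there are at most $Km$ marked sets. It suffices to show that one exists with probability at least $c$.

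For a configuration $x=(x_p)\in\mathcal G$, select an optimal partition and a cluster $S$ as in Lemma~\ref{lem:connected} by a fixed rule. Let $p_0=\min S$. Let $B'$ be the ball concentric with $B$ of half its radius. Take $z\in B'$ at distance more than $2mR$ from every $x_q$. Since $nR^N\to0$, such points $z$ fill at least half of $B'$. Define
\[
x'_p=z+\tfrac12(x_p-x_{p_0})\quad(p\in S),\qquad x_q'=x_q\quad(q\notin S).
\]
Then $S$ is a component of $x'$ and lies in $B$.

All affinities inside $S$ increase. Let $\Gamma$ be the increase of $A(S,S)$. A single joined pair, at distance $d\in[n^{-3},R]$, shows that
\[
\Gamma\ge e^{-d^2/8\sigma^2}\bigl(1-e^{-3d^2/8\sigma^2}\bigr)\ge cn^{-6}t^{1/4}.
\]
In passing from $x$ to $x'$, the selected optimal partition gains $\Gamma/|S|\ge\Gamma/m$. If all clusters of a partition that meet $S$ have more than $m$ points, then that partition gains at most $\Gamma/(m+1)+2mt<\Gamma/m$. It is therefore not optimal for $x'$. Hence $S$ is marked for $x'$.

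For fixed $S$, the map $(x,z)\mapsto(x',y)$ with $y=x_{p_0}$ is a linear bijection with Jacobian $2^{-N(|S|-1)}$. As $\rho\le M$ and $\min_B\rho>0$, we have $\prod_p\rho(x_p)\le C\rho(y)\prod_p\rho(x_p')$. Change variables, integrate out $y$, and sum over $S$. This gives
\[
\tfrac12|B'|\,\Prob(\mathcal G)\le C\sum_{S}\Prob(S\text{ is marked})\le CKm\,\Prob(\text{some set is marked}).\qedhere
\]
\end{proof}

\section{Size and shape of the isolated clusters}\label{sec:shape}

In this section the kernel is Gaussian, $\Modes=\{0\}$, and
\begin{equation}\label{eq:mode}
\rho(x)=M-V(x)+o(|x|^2)\qquad\text{as }x\to0
\end{equation}
for a positive definite quadratic form $V$. A cluster of radius $h$ at the mode incurs three losses in $J/Z$. It loses about $\sigma/h$ through its boundary and about $h^2$ through the decay of $\rho$, and its removal costs the large cluster about $h^N$. Balancing these suggests the scales
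\[
h=\begin{cases}\sigma^{1/2},&N=1,\\ \sigma^{1/3},&N\ge2,\end{cases}\qquad\qquad\varepsilon=\sigma/h .
\]
For $E\subset\R^N$ with volume $0<|E|<\infty$ and perimeter $\Per(E)$, define
\begin{equation}\label{eq:energy}
\En(E)=\frac M{\sqrt{2\pi}}\frac{\Per(E)}{|E|}+\mathbf 1_{\{N\ge2\}}\frac1{|E|}\int_EV+\mathbf 1_{\{N\le2\}}M(M-\E\rho)|E| .
\end{equation}
Let $\En^*$ be the infimum of $\sum_{k<K}\En(E_k)$ over disjoint sets $E_1,\dots,E_{K-1}$. This is a Cheeger cluster problem \cite{Car} in which additional terms replace the bounded container. For a signed measure $\nu$, let $\|\nu\|_*$ be the supremum of $\int\phi\df\nu$ over $1$-Lipschitz functions with $|\phi|\le1$.

\begin{theor}[Limit shape]\label{th:shape}
Let $\sigma\to0$, and assume that
\begin{equation}\label{eq:band}
\frac{n\sigma^{3/2}}{\log n}\to\infty\ \ (N=1),\qquad
\frac{n\sigma^2}{\log^3n}\to\infty\ \ (N=2),\qquad
\frac{n\sigma^N}{\log n}\to\infty\ \ (N\ge3).
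\end{equation}
Let $S_1,\dots,S_{K-1}$ be the smallest $K-1$ clusters of an optimal partition. The following hold in probability, uniformly over optimal partitions.
\begin{itemize}
\item[(a)] $\bigl(\max J-a(\Omega)\bigr)/Z=(K-1)M-(\En^*+o(1))\,\varepsilon$.
\item[(b)] If $N\ge2$, then $\En^*$ is attained, w.h.p.\ $cn\sigma^{N/3}\le|S_k|\le Cn\sigma^{N/3}$, and
\[
\inf_{(E_k)\text{ minimizing}}\ \sum_{k<K}\Bigl\|\frac1{nMh^N}\sum_{p\in S_k}\delta_{f_p/h}-\mathbf 1_{E_k}\df x\Bigr\|_*\to0 .
\]
\item[(c)] If $N=1$, then $|S_k|/(n\sqrt\sigma)\to(2/\pi)^{1/4}M(M-\E\rho)^{-1/2}$ for each $k<K$.
\end{itemize}
\end{theor}

The proof is given after Lemmas~\ref{lem:tv}--\ref{lem:liminf} below.

\begin{example}[Normal data]
Let $\rho$ be standard normal, $N\ge3$ and $K=2$. Then $V=M|x|^2/2$. By the isoperimetric inequality and the strict radial monotonicity of $V$, the only best set of each volume is the centered ball. For radius $s$ its energy is $MN\bigl(\frac1{\sqrt{2\pi}\,s}+\frac{s^2}{2(N+2)}\bigr)$. So the isolated cluster is asymptotically the ball of radius $\bigl((N+2)\sigma/\sqrt{2\pi}\bigr)^{1/3}$.
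\end{example}

\subsection{Cuts and total variation}

By Theorem~\ref{th:range}(a) there is a sequence $r_n\to0$ such that w.h.p.\ the small clusters of every optimal partition lie in the ball $B(0,r_n)$. Enlarge $r_n$ so that $r_n/h\to\infty$. Call a nonempty $S\subset\Omega$ \emph{central} if it lies in $B(0,r_n)$. All estimates below hold on events of probability tending to one. On these events the $o(1)$ terms are bounded by deterministic null sequences, uniformly over central sets.

Let $k_\sigma$ be the centered normal density with covariance $\sigma^2I$. Then $A_{pq}/Z=k_\sigma(f_p-f_q)/n$ for $p\ne q$. Put
\[
d_p=\frac{A(\{p\},\Omega)}Z,\qquad \cut(S)=\frac{A(S,\Omega\setminus S)}{nZ}.
\]
We use standard facts on functions of bounded variation \cite{AFP}: compactness, the Poincar\'e and Sobolev inequalities, and
\begin{equation}\label{eq:bv}
\|u(\cdot+z)-u\|_1\le|z\cdot Du|(\R^N),\qquad
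\frac12\int k_1(z)\,|z\cdot Du|(\R^N)\df z=\frac{\TV(u)}{\sqrt{2\pi}} .
\end{equation}
Here $\TV$ is the total variation and $\Per(E)=\TV(\mathbf 1_E)$. The resulting Gaussian approximation of perimeter is well known, see e.g.\ \cite{EO}.

Divide $\R^N$ into \emph{coarse} cubes of side $\sigma$, and these into \emph{fine} cubes of side $\tau\sigma$. The integer $1/\tau$ tends to infinity so slowly that $\lambda\tau^N/\log n\to\infty$. By Chernoff's bound, w.h.p.\ each fine cube in $B(0,3r_n)$ holds $(1+o(1))nM(\tau\sigma)^N$ points.

For a central $S$, let $u$ equal, on each coarse cube, the fraction of the cube's points that belong to $S$. Define $v$ in the same way on fine cubes. Both are zero on cubes that miss $S$, and both have integral $(1+o(1))w(S)/M$.

\begin{lem}\label{lem:tv}
With $\sigma'=\sigma/\sqrt{1+\tau}$, w.h.p.\ every central $S$ satisfies
\begin{gather}
\frac1n\sum_p|\mathbf 1_S(p)-u(f_p)|+\|u-v\|_1+\int u(1-u)+\sigma\TV(u)\le C\cut(S),\label{eq:coarse}\\
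\cut(S)\ge(1-o(1))\frac{M^2}2\int k_1(z)\,\|v(\cdot+\sigma'z)-v\|_1\df z-o(\varepsilon)\,w(S).\label{eq:fine}
\end{gather}
\end{lem}

\begin{proof}
For points in equal or face-adjacent coarse cubes $Q,Q'$ we have $k_\sigma\ge c\sigma^{-N}$. Summing over such ordered pairs of cubes gives
\[
\cut(S)\ge c\sigma^N\sum_{Q,Q'}u(Q)(1-u(Q')).
\]
The terms with $Q=Q'$ bound the first and third terms of \eqref{eq:coarse}. The second term is at most $C$ times the first, by the triangle inequality in each fine cube. The fourth is bounded using $|s-s'|\le s(1-s')+s'(1-s)$ for $s,s'\in[0,1]$.

If $x,y$ are in the fine cubes of $f_p,f_q$, then $|f_p-f_q|^2\le(1+\tau)|x-y|^2+8N\tau\sigma^2$. Hence $k_\sigma(f_p-f_q)\ge(1-o(1))k_{\sigma'}(x-y)$, and
\[
\cut(S)\ge(1-o(1))M^2\iint_{|y|\le2r_n}k_{\sigma'}(x-y)\,v(x)(1-v(y))\df x\df y .
\]
The range $|y|>2r_n$ would add at most $Ce^{-c/\varepsilon^2}w(S)$. Add it, symmetrize in $x,y$, and use the same elementary inequality to obtain \eqref{eq:fine}.
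\end{proof}

\subsection{Sampling noise in node degrees}

The degree errors $\xi_p=d_p-(1-\frac1n)(k_\sigma*\rho)(f_p)$ can be far larger than $\varepsilon$. The next lemma shows that a set cannot collect favorable errors without paying more for its cut. The proof combines decoupling \cite{dlPG} with a dyadic decomposition of the kind used for optimal matching \cite{AKT}.

\begin{lem}\label{lem:noise}
W.h.p.\ every central $S$ satisfies $\bigl|\frac1n\sum_{p\in S}\xi_p\bigr|\le o(1)\bigl(\cut(S)+\varepsilon w(S)\bigr)$.
\end{lem}

\begin{proof}
Let $\vartheta=\sqrt{\log n/\lambda}$. Bernstein's inequality gives $\max_p|\xi_p|\le C\vartheta$ w.h.p. Define $\ell$ by $2^\ell\le1/\varepsilon<2^{\ell+1}$, and consider the nested grids of side $2^j\sigma$ for $0\le j\le\ell$. We claim that w.h.p.\ every level-$j$ cube $Q$ meeting $B(0,r_n)$ satisfies
\begin{equation}\label{eq:cubes}
\Bigl|\frac1n\sum_{f_p\in Q}\xi_p\Bigr|\le C\sqrt{|Q|\log n/n}=C\vartheta\,2^{-jN/2}|Q| .
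\end{equation}

The sum on the left is four times the average, over all $T\subset\Omega$, of
\[
Y_T=\frac1n\sum_{q\notin T}\Bigl(\phi_T(f_q)-\int\phi_T\rho\Bigr),\qquad
\phi_T(y)=\frac1n\sum_{p\in T,\ f_p\in Q}k_\sigma(f_p-y).
\]
Fix $T$ and condition on $(f_p)_{p\in T}$. Except with probability $n^{-5}$, each coarse cube in $Q$ holds at most $C\lambda$ of these points. Then $\phi_T\le C$ and $\int\phi_T\le C|Q|$, so $\phi_T(f_q)$ has variance at most $C|Q|$. Since $n|Q|\ge\log n$, Bernstein's inequality gives $|Y_T|\le y_0:=C\sqrt{|Q|\log n/n}$ except with probability $2n^{-5}$.

We always have $|Y_T|\le C\sigma^{-N}\le Cn$, so $\E(|Y_T|-y_0)_+\le Cn^{-4}$. By Jensen's and Markov's inequalities, the average of the $Y_T$ exceeds $y_0+1/n$ in absolute value with probability at most $Cn^{-3}$. There are $O(n)$ cubes, and \eqref{eq:cubes} follows.

Let $u_j$ be the Lebesgue average of $u$ over level-$j$ cubes, so that $u_0=u$. The function $u_j-u_{j+1}$ is constant on level-$j$ cubes. It is supported on level-$(j+1)$ cubes meeting $B(0,r_n)$, and the same union bound gives \eqref{eq:cubes} for all their children. The Poincar\'e inequality and \eqref{eq:coarse} give
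\[
\|u_j-u_{j+1}\|_1\le C2^j\sigma\TV(u)\le C2^j\cut(S).
\]
Now sum $\xi_p/n$ against the decomposition $\mathbf 1_S=(\mathbf 1_S-u)+\sum_{j<\ell}(u_j-u_{j+1})+u_\ell$. By \eqref{eq:coarse}, \eqref{eq:cubes} and $2^{-\ell}\le2\varepsilon$,
\[
\Bigl|\frac1n\sum_{p\in S}\xi_p\Bigr|\le C\Bigl(\vartheta\sum_{j=0}^\ell2^{j(1-N/2)}\Bigr)\bigl(\cut(S)+\varepsilon w(S)\bigr).
\]
The first bracket is $O(\vartheta\sigma^{-1/4})$ for $N=1$, $O(\vartheta\log n)$ for $N=2$, and $O(\vartheta)$ for $N\ge3$. It tends to zero by \eqref{eq:band}.
\end{proof}

\subsection{Kernel K-means and the limit energy}

The sample version of \eqref{eq:energy} is
\[
\En_n(S)=\frac1\varepsilon\Bigl(\frac{\cut(S)}{w(S)}+\frac1{|S|}\sum_{p\in S}V(f_p)+(M-\E\rho)\,w(S)\Bigr).
\]

\begin{lem}\label{lem:expand}
W.h.p.\ every partition with central $S_1,\dots,S_{K-1}$ satisfies
\[
\frac1\varepsilon\Bigl((K-1)M-\frac{J-a(\Omega)}Z\Bigr)=(1+o(1))\sum_{k<K}\En_n(S_k)+o(1).
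\]
\end{lem}

\begin{proof}
By \eqref{eq:mode} and boundedness of $\rho$, we have $M-(k_\sigma*\rho)(x)=(1+o(1))V(x)+O(\sigma^2)$ on $B(0,r_n)$. Also $\sigma^2+1/n=o(\varepsilon)$. For a central $S$, Lemma~\ref{lem:noise} therefore gives
\[
M-\frac{a(S)}Z=\frac{\cut(S)}{w(S)}+\frac1{|S|}\sum_{p\in S}(M-d_p)
=(1+o(1))\Bigl(\frac{\cut(S)}{w(S)}+\frac1{|S|}\sum_{p\in S}V(f_p)\Bigr)+o(\varepsilon).
\]
For the large cluster let $U=\Omega\setminus S_K$. We have the identity
\[
\frac{a(\Omega)-a(S_K)}Z=\frac{\frac1n\sum_{p\in U}d_p-w(U)\,a(\Omega)/Z+\cut(U)}{1-w(U)} .
\]
Here $w(U)=o(1)$. By \eqref{eq:kde} and the law of large numbers, $d_p=M+o(1)$ on $U$ and $a(\Omega)/Z=\E\rho+o(1)$. So the right side is $(1+o(1))(M-\E\rho)w(U)+O(\cut(U))$. Finally,
\[
\cut(U)\le\sum_{k<K}\cut(S_k)\le w(U)\sum_{k<K}\frac{\cut(S_k)}{w(S_k)} .
\]
Adding the contributions proves the lemma.
\end{proof}

\begin{lem}\label{lem:limsup}
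W.h.p.\ there are disjoint central sets with $\sum_{k<K}\En_n(S_k)\le\En^*+o(1)$.
\end{lem}

\begin{proof}
Intersection with a ball does not increase perimeter. So $\En^*$ is approached by disjoint bounded sets of finite perimeter. Let $E$ be one such set and take $S=\{p:f_p\in hE\}$. Since $nh^N\to\infty$, Chebyshev's inequality gives
\[
\frac{w(S)}{Mh^N}\to|E|,\qquad \frac1{h^2|S|}\sum_{p\in S}V(f_p)\to\frac1{|E|}\int_EV
\]
in probability. By \eqref{eq:bv}, $\E\cut(S)\le M^2\varepsilon h^N\Per(E)/\sqrt{2\pi}$.

The cut is a sum over pairs of a nonnegative kernel that is at most $C\sigma^{-N}$ and has conditional means at most $M$. Disjoint pairs are independent, so its variance is at most $Cn^{-1}(1+1/\lambda)\E\cut(S)$. This is $o((\varepsilon h^N)^2)$, because $n\varepsilon h^N\ge\lambda\to\infty$.

The ratio $h^2/\varepsilon$ equals $1$ for $N\ge2$, and $h^N/\varepsilon$ equals $1$ for $N\le2$. In the other cases these ratios tend to zero. Hence $\En_n(S)\le\En(E)+o(1)$ w.h.p. A diagonal argument completes the proof.
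\end{proof}

\begin{lem}\label{lem:liminf}
Take any sequence of samples for which the cube counts above and Lemma~\ref{lem:tv} hold, and central sets $S$ with $\En_n(S)\le C$. Put $\tilde u(x)=u(hx)$ and $\mu=\int\tilde u=(1+o(1))w(S)/(Mh^N)$. Then $c\le\mu\le C$, and along a subsequence:
\begin{itemize}
\item if $N\ge2$, then $\tilde u\to\mathbf 1_E$ in $L^1(\R^N)$ for some $E$, and $\liminf\En_n(S)\ge\En(E)$;
\item if $N=1$, then $\mu\to\mu_0$ for some $\mu_0$, and $\liminf\En_n(S)\ge\En([0,\mu_0])$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\tilde v(x)=v(hx)$. Since $\cut(S)\le C\varepsilon h^N\mu$, \eqref{eq:coarse} gives
\begin{equation}\label{eq:compact}
\TV(\tilde u)\le C\mu,\qquad\|\tilde u-\tilde v\|_1+\int\tilde u(1-\tilde u)\le C\varepsilon\mu .
\end{equation}
In particular, $\int\tilde u^2\ge\mu/2$.

Let $N\ge2$. The potential term gives $\int|x|^2\tilde u\le C\mu$. So half of the mass of $\tilde u$ lies in a fixed ball, and $\tilde u\le1$ forces $\mu\le C$. The Sobolev inequality gives
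\[
(\mu/2)^{(N-1)/N}\le\|\tilde u\|_{N/(N-1)}\le C\mu ,
\]
so $\mu\ge c$. By \eqref{eq:compact}, the moment bound and compactness, $\tilde u$ and $\tilde v$ converge in $L^1$ along a subsequence to the same indicator $\mathbf 1_E$.

Let $N=1$. The volume term gives $\mu\le C$. Put $\mu_i=\int_i^{i+1}\tilde u$. On $(i,i+1)$, the function $\tilde u$ is at most $\mu_i$ plus its variation there. Hence
\[
\mu/2\le\int\tilde u^2\le\max_i\mu_i\,\bigl(\mu+\TV(\tilde u)\bigr),
\]
and $\mu\ge\max_i\mu_i\ge c$. Translate the interval of largest mass to $(0,1)$. Along a subsequence, the translates of $\tilde u,\tilde v$ converge in $L^1_{\rm loc}$ to some $\mathbf 1_E$ with $0<|E|<\infty$. Such a set has $\Per(E)\ge2$.

In both cases, for each $z$, the quotients $(\tilde v(\cdot+\sigma'z/h)-\tilde v)/\varepsilon$ converge as distributions to $z\cdot D\mathbf 1_E$. Lower semicontinuity, Fatou's lemma, \eqref{eq:fine} and \eqref{eq:bv} give
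\[
\liminf\frac{\cut(S)}{\varepsilon h^N}\ge\frac{M^2}{\sqrt{2\pi}}\Per(E).
\]
For $N=1$ this proves the claim, since $V\ge0$. For $N\ge2$ let $\nu_S=(nMh^N)^{-1}\sum_{p\in S}\delta_{f_p/h}$. On each rescaled coarse cube, which has side $\varepsilon$, the masses of $\nu_S$ and $\tilde u\df x$ agree up to a factor $1+o(1)$. Therefore
\begin{equation}\label{eq:weak}
\|\nu_S-\mathbf 1_E\df x\|_*\to0 .
\end{equation}
This gives $\liminf\int V\df\nu_S\ge\int_EV$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shape}]
Work on the intersection of the events above. The small clusters of any optimal partition are central. By Lemmas~\ref{lem:expand} and \ref{lem:limsup} they satisfy $\sum_{k<K}\En_n(S_k)\le\En^*+o(1)$. Take any sequence of such samples and optimal partitions, and apply Lemma~\ref{lem:liminf} to each small cluster.

For $N\ge2$ the limits $E_k$ are disjoint up to null sets, because $\sum_k\tilde u_k\le1$. Thus, along the subsequence,
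\[
\En^*\le\sum_k\En(E_k)\le\liminf\sum_k\En_n(S_k)\le\limsup\sum_k\En_n(S_k)\le\En^* .
\]
So $(E_k)$ is a minimizer. Now \eqref{eq:weak} and the bounds on $\mu$ give (b), and Lemma~\ref{lem:expand} gives (a).

For $N=1$ intervals are the best sets of each volume, and
\[
\En([0,s])=M\sqrt{2/\pi}\,s^{-1}+M(M-\E\rho)s .
\]
This has the unique minimizer $s^*=(2/\pi)^{1/4}(M-\E\rho)^{-1/2}$, so $\En^*=(K-1)\En([0,s^*])$. The same chain of inequalities forces $\mu_0=s^*$ for every small cluster. This gives (a) and (c).

Every sequence of good samples and optimal partitions has a subsequence with these properties. The convergence is therefore uniform on the good events.
\end{proof}

\noindent\textbf{Practical considerations:} In the experiments of \cite{MTBB} the isolated cluster is wider than the single point predicted by the Gini criterion. Theorem~\ref{th:shape} quantifies this effect: the scale $h$ is much larger even than the bandwidth. Scott's rule $\sigma\asymp n^{-1/(N+4)}$ satisfies \eqref{eq:band}. It produces small clusters of order $n^{1-N/(3N+12)}$ points for $N\ge2$, for instance $n^{6/7}$ points for three-dimensional color features.

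\section{Discussion (validity of the Gini approximation)}\label{sec:disc}

The value predicted by the Gini criterion is correct on a smaller range of bandwidths than the bias it was introduced to explain.

\begin{prop}\label{prop:value}
Let $\psi$ be admissible and $\sigma\to0$. If $\lambda/\log n\to\infty$, then $\max J/Z\to\E\rho+(K-1)M$ in probability. If $1\le\lambda=o(\log n)$, then $\max J/Z\to\infty$ in probability.
\end{prop}

\begin{proof}
In the first case, let $m_k$ be the mean of $\rho(f_p)$ over $S_k$. By \eqref{eq:kde}, $J/Z\le\sum_km_k+o(1)$, and
\[
\sum_km_k=\sum_kw(S_k)m_k+\sum_k(1-w(S_k))m_k\le\frac1n\sum_p\rho(f_p)+(K-1)M .
\]
For the lower bound, use $K-1$ fixed disjoint cubes near a mode and their complement. Apply \eqref{eq:kde}, and then shrink the cubes to the mode.

In the second case, fix any $G>0$ and pass to a Poisson subsample. Choose $\ell$ with $\psi(\sqrt N\ell)\ge1/2$. Near a mode there are $n^{1-o(1)}$ disjoint cubes of side $\ell\sigma$. Each independently holds at least $\lceil G\lambda\rceil+1$ points with probability $e^{-O(\lambda)}=n^{-o(1)}$. So w.h.p.\ some cube does. Using that many of its points as a cluster gives $J\ge G\lambda/2$.
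\end{proof}

For $K=2$ the first limit is the value found in \cite{MTBB}. In the second range the Gini value is wrong by an unbounded factor, yet Theorem~\ref{th:range}(a) still gives mode isolation. It does so even when $\lambda\to0$ slowly, where a typical point has no neighbor within a bandwidth.

Since $a(\Omega)/Z$ has bounded expectation, Proposition~\ref{prop:value} also shows that Theorem~\ref{th:shape}(a) fails for $1\le\lambda=o(\log n)$. For $N\ge3$, the order $\log n$ in \eqref{eq:band} therefore cannot be lowered. We do not claim that \eqref{eq:band} is optimal for $N\le2$, and we have not determined the cluster sizes for $\lambda\asymp\log n$. All our results concern global optima of \eqref{eq:J}, and they do not cover the local optima reached by Lloyd's algorithm.

\section{Conclusions}

Breiman's bias is a property of the exact kernel K-means objective, for any number of clusters. For Gaussian kernels with vanishing bandwidth it occurs precisely when $\sigma\ge n^{-1/N-o(1)}$, so it does not require accurate density estimation. At a unique nondegenerate mode, and under \eqref{eq:band}, the isolated clusters are governed by the isoperimetric energy \eqref{eq:energy}. This energy determines their size in every dimension and their limit shapes in dimensions two and higher.

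\end{document}
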